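# Nonlinearity and Separation from Every Initial Value:

Claude

*Autonomous unpublished manuscript*

## Sharp Conditions for the Averaged ICA Algorithm on $n$ Channels

**Abstract.** We study when the averaged natural gradient ICA algorithm separates the sources from every nonsingular initial value. The two-channel linear–cubic theorem of Xu, Cheung, Ruan and Amari is extended to $n$ channels by a family of coupled nonlinearities, under a sharp gap condition on the kurtoses. For odd decreasing componentwise nonlinearities with nondegenerate separating equilibria, three channels is the exact limit. Finally, one explicit learned, time-varying nonlinearity succeeds for all sources of finite variance whose standardized laws are pairwise distinct up to sign. No deterministic sign-symmetric equivariant rule succeeds for any other sources of finite variance.

## 1 Introduction

The nonlinearity of an adaptive ICA algorithm decides which sources can be separated, and also from which initial values. Xu, Cheung, Ruan and Amari [17, Theorem 1] studied one linear and one cubic channel, acting on two sources whose kurtoses have different signs (one may be zero). They found that every equilibrium is separating, and that the stable ones deliver the flatter source to the cubic channel. This is stronger than the absence of spurious local minima, since there are no mixing saddle points either.

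We extend this theorem to any number of channels and to kurtoses of equal sign that are separated by a prescribed ratio (Theorem 1). Our nonlinearity contains that of [17], but in general it couples the channels. Theorem 2 shows that, apart from degenerate cases, odd decreasing componentwise nonlinearities cannot do the same on four or more channels. Theorem 3 removes all conditions on the kurtoses by learning the nonlinearity. Among sources of finite variance, it identifies exactly those that a deterministic sign-symmetric equivariant rule can separate from every initial value. As in [17], the results concern the averaged algorithm, which we take in continuous time.

## 2 Problem and the averaged ICA algorithm

Let $s=[s_1,\dots,s_n]^T$, $n\ge2$, have independent components with mean zero and variance one. Their kurtoses, when finite, are $k_a=Es_a^4-3\ge-2$. The observation is $x=As$ with $A$ nonsingular, and the output is $y=Wx=Vs$. We call $V$ *separating* if it has exactly one nonzero entry in each row and column.

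The natural gradient algorithm [2, 7] is $\Delta W\propto[I+h(y)y^T]W$. Its averaged form is

$$\dot V=-NV,\qquad N=-I-E[h(y)y^T].\tag{1}$$

It *separates from every initial value* if each solution with nonsingular initial value converges to a separating matrix.

For a model density proportional to $e^{-G}$ we have $h=-\nabla G$, and the information-theoretic cost is, up to a constant,

$$J(V)=EG(Vs)-\log|\det V|.\tag{2}$$

Then $N=\nabla J\,V^T$ and $\dot J=-\|N\|^2$ in the Frobenius norm. We call $h$ *regular* if:

- $G$ is $C^2$, convex, even in each coordinate, and tends to infinity with $|y|$;
- $J$ is $C^2$, with derivatives given by differentiation under the expectation;
- $E[h_i(y)y_j]=0$ whenever the outputs split into two independent groups, one containing $y_i$ and the other $y_j$.

At an equilibrium we use the coordinates $(I+\Xi)V$, $\Xi=(\xi_{ij})$. The Hessian of $J$ is then the derivative of $N$, and the linearization of (1) is minus the Hessian. Its $2\times2$ block in $(\xi_{ij},\xi_{ji})$ is denoted by $H_{ij}$.

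We use two standard facts.

- **(F1)** [13] If a function on a manifold has compact sublevel sets and finitely many critical points, all nondegenerate, then $\sum(-1)^{\rm index}$ is the Euler characteristic of the manifold.
- **(F2)** [15] If an equilibrium of a smooth flow has an eigenvalue with positive real part, the initial values converging to it form a null set. At any equilibrium, the solutions that converge exponentially lie on the strong stable manifold, whose dimension is the number of eigenvalues with negative real part.

## 3 Nonlinearity and Separation from Every Initial Value

We first recall the known cases, and then turn to two new ones.

(i) For componentwise nonlinearities, local stability of the separating equilibria is characterized in [1]; see also [9, Theorem 7.20]. Two cubic channels are analysed globally in [8]. The one-bit-matching papers [10, 11, 16] concern the global or local optima of a simplified criterion for whitened signals. These works do not exclude mixing saddle points.

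(ii) After whitening, FOBI [6] separates sources with distinct kurtoses by diagonalizing one matrix of fourth moments. Brockett's flow [5] performs such a diagonalization from every orthogonal initial value. This combination is the closest $n$-channel result known to us. An adaptive form of FOBI is given in [4], and [12] orders the sources by successive global maximizations. Theorem 1 below uses the algebra of FOBI, but obtains it from (1) itself, with a fixed nonlinearity and no whitening. Theorem 3 goes beyond distinct kurtoses.

Both new cases rely on the following lemma.

**Lemma 1** *Let $h$ be regular.*

*(a) There are exactly $2^nn!$ separating equilibria, one for each permutation and choice of signs. The algorithm separates from every initial value if and only if there is no other equilibrium.*

*(b) Suppose there is no other equilibrium. If the permutations of two equilibria $V,\tilde V$ differ by exchanging the sources in channels $i$ and $j$, then $\det H_{ij}(V)\det H_{ij}(\tilde V)\le0$.*

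**Proof** (a) We have $G(y)\ge c|y|-c'$ with $c>0$, and $E|Vs|$ is a norm of $V$. So the sublevel sets of $J$ are compact sets of nonsingular matrices.

Fix a permutation and signs. As a function of the $n$ scales, $J$ has a positive definite Hessian, and hence exactly one critical point. By regularity $N$ is diagonal at every separating matrix, so this point is an equilibrium.

The limit set of any solution is nonempty and connected, and consists of equilibria because $\dot J=-\|N\|^2$. If all equilibria are separating, it is therefore a single separating matrix. Conversely, a non-separating equilibrium is an initial value that fails.

(b) Let $\mathcal M$ consist of the matrices in which rows $i,j$ are supported on the two exchanged sources and form a block of positive determinant, while each other row carries its assigned source with a positive scale. By regularity the flow is tangent to $\mathcal M$, so the critical points of $J|_{\mathcal M}$ are equilibria. There are four of them, two for each permutation.

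At each one, the Hessian in the scales is positive definite. The mixed derivatives between the scales and $(\xi_{ij},\xi_{ji})$ vanish, because $N$ stays diagonal under rescaling. Thus the Hessian determinant on $\mathcal M$ has the sign of $\det H_{ij}$, which does not depend on the signs of the rows. If the product in (b) were positive, the sum in (F1) would be $\pm4$. But $\mathcal M$ is homotopy equivalent to a circle, whose Euler characteristic is zero. □

(iii) Let $D=\mathrm{diag}(d_i)$ and $P=\mathrm{diag}(p_i)$, where $d_i,p_i\ge0$ and $d_i+p_i>0$. Assume that the ratios $\omega_i=d_i/p_i\in[0,\infty]$ satisfy $\omega_1>\dots>\omega_n$, and put $\rho=\omega_1/\omega_n\in(1,\infty]$. Consider

$$h(y)=-Dy-(y^TPy)Py,\qquad G(y)=\tfrac12y^TDy+\tfrac14(y^TPy)^2.\tag{3}$$

**THEOREM 1** *Let the sources have finite fourth moments, and consider the condition*

*(K) at most one kurtosis is zero, and of any two nonzero kurtoses with the same sign, one is at least $\rho$ times the other in modulus.*

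*(a) Under (K), every equilibrium of (1), (3) is separating, and the algorithm separates from every initial value.*

*(b) Under (K), almost every initial value leads to one of the $2^n$ equilibria at which $y_1,\dots,y_n$ have decreasing kurtoses. These are asymptotically stable and are the global minima of $J$.*

*(c) If (K) fails, then replacing $D$ by $\theta D$, which leaves $\rho$ unchanged, produces a non-separating equilibrium for all large $\theta$.*

**Proof** Put $R=VV^T$, $M=E[(y^TPy)yy^T]$, $U=\mathrm{tr}(PR)$ and $b_a=\sum_ip_iv_{ia}^2$. Independence of the sources gives

$$N=DR+PM-I,\qquad M=UR+2RPR+V\,\mathrm{diag}(k_ab_a)\,V^T.\tag{4}$$

The nonlinearity is regular. Indeed, if $y_i,y_j$ lie in different independent groups, each product $y_l^2y_iy_j$ contains a lone centred factor from one of the groups.

*The equilibrium equations.* For $i<j$, the equations $N_{ij}=N_{ji}=0$ form a linear system in $(R_{ij},M_{ij})$ with determinant $d_ip_j-d_jp_i>0$. So at an equilibrium $R=\mathrm{diag}(r_i)$ and $M$ are diagonal. Hence $V=R^{1/2}Q$ with $Q$ orthogonal, and $Q\,\mathrm{diag}(k_ab_a)Q^T$ is a diagonal matrix $\mathrm{diag}(\mu_i)$. With $u_i=p_ir_i$, we obtain

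$$b_a=\sum_iu_iq_{ia}^2,\qquad q_{ia}\ne0\ \Rightarrow\ \mu_i=k_ab_a.\tag{5}$$

When $p_i>0$, the equation $N_{ii}=0$ reads

$$1/u_i=\omega_i+m_i,\qquad m_i:=M_{ii}/r_i=U+2u_i+\mu_i>0.\tag{6}$$

If $\rho<\infty$, all $p_i$ are positive, and $m_i\le m_j$ implies $\omega_i+m_i<\rho(\omega_j+m_j)$. That is,

$$2u_i+\mu_i\le2u_j+\mu_j\quad\Rightarrow\quad u_j<\rho u_i.\tag{7}$$

*Proof of (a).* Join row $i$ to column $a$ when $q_{ia}\neq0$. If $V$ is not separating, this graph has a component with at least two rows and two columns. Each column of the component has at least two nonzero entries, since an entry $\pm1$ isolates its row and column. Only $p_1$ can vanish, so $b_a>0$ on the component.

By (5), all $\mu_i$ and $k_ab_a$ of the component have one common value. It is nonzero, because at most one kurtosis vanishes. The kurtoses of the component therefore have the same sign, and (K) forces $\rho<\infty$. By (7), any two $u_i$ of the component have ratio less than $\rho$. The same holds for their convex combinations $b_a$, and hence for the $k_a$. This contradicts (K), and Lemma 1(a) applies.

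*Proof of (b).* At a separating equilibrium let $\kappa_i$ be the kurtosis of the source in channel $i$, so that $\mu_i=\kappa_iu_i$. For $i\ne j$, the first variations in (4) are

$$\delta R_{ij}=r_j\xi_{ij}+r_i\xi_{ji},\qquad
\delta M_{ij}=(U+2u_i+2u_j)\,\delta R_{ij}+\mu_jr_j\xi_{ij}+\mu_ir_i\xi_{ji}.$$

Consequently

$$\det H_{ij}=r_ir_j(d_ip_j-d_jp_i)(\mu_i-\mu_j).\tag{8}$$

We claim that $\kappa_i<\kappa_j$ implies $\mu_i<\mu_j$, unless $\mu_i=\mu_j=0$. This is clear if $\kappa_i\le0\le\kappa_j$. Otherwise $\rho<\infty$. Suppose that $\mu_i\ge\mu_j$.

- If both kurtoses are positive, (K) gives $u_i\ge\rho u_j$. Then $2u_j+\mu_j\le2u_i+\mu_i$, contradicting (7).
- If both are negative, (K) gives $u_j\ge\rho u_i$. Since $\kappa_i\ge-2$, we get $(2+\kappa_i)u_i\le(2+\kappa_j)u_j$, again contradicting (7).

Now take an equilibrium with $\kappa_i<\kappa_j$ for some $i<j$. If $\mu_i<\mu_j$, the Hessian has a negative eigenvalue by (8), and the basin is null by (F2).

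If $\mu_i=\mu_j=0$, then $\kappa_j=0$, $i=1$, $p_1=0$ and $\rho=\infty$. By (K) any further source has positive kurtosis, and its channel forms a pair of the previous kind with channel 1. So only the case $n=2$, $p_1=0$, $\kappa_1<0=\kappa_2$ remains.

In that case we may take the equilibrium to be diagonal and positive. Put $Y=v_{21}/v_{22}$ and $Z=-v_{12}/v_{11}$. Then $R_{12}=v_{11}v_{22}(Y-Z)$ and

$$N_{12}=d_1R_{12},\qquad N_{21}=(d_2+3p_2^2R_{22})R_{12}+p_2^2\kappa_1v_{11}v_{21}^3.$$

Also $\dot Z=N_{12}\det V/v_{11}^2$ and $\dot Y=-N_{21}\det V/v_{22}^2$. Hence

$$\dot Z=c_1(Y-Z),\qquad\dot Y=c_2(Z-Y)+c_3Y^3,$$

where the functions $c_1,c_2,c_3$ lie between positive constants near the equilibrium.

If $YZ>0$ there, $\min(|Y|,|Z|)$ cannot decrease. A solution converging to the equilibrium thus has $YZ\le0$ eventually. Then $|Y|+|Z|=|Y-Z|$, and this quantity decays exponentially. The diagonal entries also converge exponentially, since their linearization is stable. By (F2) the solution lies on a manifold of dimension three, so the basin is again null.

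Finally, a global minimum of $J$ exists. It is an isolated equilibrium, hence asymptotically stable, so it must have decreasing kurtoses. The $2^n$ equilibria with this order have the same cost.

*Proof of (c).* If two kurtoses vanish, rotating the corresponding two columns of $V$ does not change (4). Rotating a separating equilibrium by $\pi/4$ gives a non-separating one.

Otherwise two nonzero kurtoses have the same sign, and neither is $\rho$ or more times the other. Place these sources in channels $1$ and $n$, in either order, and fix the places of the rest. At the two separating equilibria, (6) gives $1/u_i=\theta\omega_i+m_i$ whenever $p_i>0$, with $m_i=U+(2+\kappa_i)u_i\ge u_i$. So all $u_i\le1$, the $m_i$ are bounded, and $u_1/u_n\to1/\rho$ as $\theta\to\infty$. Therefore

$$(\mu_1-\mu_n)/u_n\to\kappa_1/\rho-\kappa_n.$$

This limit is nonzero and has the same sign in both orders. By (8) and Lemma 1(b), there is a non-separating equilibrium for large $\theta$. □

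The system of [17] is the case $n=2$, $p_1=d_2=0$. There $\rho=\infty$, and (K) is the hypothesis of [17], with "non-gaussian" read as "of nonzero kurtosis". The ordering holds for almost every initial value, rather than every one, because the wrongly ordered equilibria are themselves initial values. Since $\rho$ can be chosen arbitrarily close to 1, every set of sources with distinct kurtoses is covered by some member of (3).

(iv) Now let $h(y)=[h_1(y_1),\dots,h_n(y_n)]^T$. Assume that each $h_i$ is odd and $C^1$, that $h_i'<0$ away from the origin, and that $|h_i'(y)|\le c(1+|y|^m)$ for some $m\ge0$ with $E|s|^{m+2}<\infty$. Such an $h$ is regular. We call the system *nondegenerate* if the Hessian of $J$ is nonsingular at every separating equilibrium.

**THEOREM 2** *(a) For $n\ge4$, every nondegenerate system of type (iv) has a non-separating equilibrium.*

*(b) For $n=3$, there are sources and nonlinearities of type (iv) for which the system is nondegenerate and separates from every initial value.*

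**Proof** (a) Let $c_{ia}>0$ be the equilibrium scale of source $a$ in channel $i$, and put $L_{ia}=\log(-c_{ia}^2Eh_i'(c_{ia}s_a))$. As in [1], independence splits the Hessian into the scale directions and the blocks $H_{ij}$. The block $H_{ij}$ has diagonal entries $-Eh_i'(y_i)\,Ey_j^2$ and $-Eh_j'(y_j)\,Ey_i^2$, and off-diagonal entries 1. With sources $a,b$ in channels $i,j$, we get $\det H_{ij}=e^{L_{ia}+L_{jb}}-1$.

If every equilibrium is separating, Lemma 1(b) and nondegeneracy give

$$(L_{ia}+L_{jb})(L_{ib}+L_{ja})<0\qquad(i\ne j,\ a\ne b).\tag{9}$$

We show that no $4\times4$ matrix satisfies (9). The condition is preserved by permuting rows or columns, by transposing, and by replacing $L$ with $-L$. So assume that $L_{11}$ is positive and of largest modulus. Then $L_{1b}+L_{j1}<0$ for all $j,b\ge2$. After transposing if necessary, $L_{12},L_{13},L_{14}<0$.

Consider only columns 2, 3, 4. Comparison with row 1 shows that each of rows 2, 3, 4 has at most one nonpositive entry there. No two of these rows can be positive in two common columns. Hence each has exactly one nonpositive entry, and these entries lie in different columns.

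Let $b\ge2$ maximize $|L_{1b}|$, let $j\geq2$ be the row with $L_{jb}\le0$, and let $c,c'$ be the other two columns. Since $L_{1c}+L_{jb}<0$, (9) gives $L_{jc}>|L_{1b}|$. Likewise $L_{jc'}>|L_{1b}|$. Then $L_{1c}+L_{jc'}$ and $L_{1c'}+L_{jc}$ are both positive, contradicting (9).

(b) Take bounded symmetric sources whose fourth and sixth cumulants are $(0,\delta)$, $(-\delta,0)$ and $(\delta,0)$. For small $\delta>0$ these exist: perturb the four pairs of weights of the eight-point Gauss–Hermite law, which amounts to solving a Vandermonde system for the moments of orders 0, 2, 4, 6. With the probabilists' Hermite polynomials, put

$$\varphi_1=\tfrac12He_4+\tfrac53He_6,\qquad\varphi_2=-3He_4,\qquad\varphi_3=He_4-\tfrac53He_6.$$

For a symmetric variable of unit variance, the means of $He_4$ and $He_6$ are its fourth and sixth cumulants. So for $y=Qs$, with $Q$ orthogonal and $x_{ia}=q_{ia}^2$, we have $\sum_iE\varphi_i(y_i)=\delta f$, where

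$$f=\tfrac53(x_{11}^3-x_{31}^3)+\tfrac12(x_{13}^2-x_{12}^2)-3(x_{23}^2-x_{22}^2)+x_{33}^2-x_{32}^2.$$

We first show that the critical points of $f$ on $O(3)$ are the 48 signed permutations, and that they are nondegenerate. Put

$$T=\Big(\frac{\partial f}{\partial x_{ia}}\Big)=\begin{bmatrix}5x_{11}^2&-x_{12}&x_{13}\\0&6x_{22}&-6x_{23}\\-5x_{31}^2&-2x_{32}&2x_{33}\end{bmatrix}.$$

Rotating two rows, or two columns, shows that a critical point satisfies

$$\sum_a(T_{ia}-T_{ja})q_{ia}q_{ja}=0,\qquad\sum_i(T_{ia}-T_{ib})q_{ia}q_{ib}=0.\tag{10}$$

*$Q$ has no zero entry.* Let $\{i,j,k\}=\{1,2,3\}$. The three products $q_{ia}q_{ja}$ sum to zero. One of them, in column $\pi(k)$ say, therefore has the largest modulus and the sign opposite to the other two. Equivalently, $(k,\pi(k))$ is the only cell of row $k$ whose complementary $2\times2$ submatrix has a positive product of entries.

The same reasoning applies to columns. So $\pi$ is a permutation, and for the two columns other than $c$ the largest product lies in row $\pi^{-1}(c)$. By (10), entry $\pi(k)$ of the difference of rows $i,j$ of $T$ is a convex combination of its other two entries. The analogous statement holds for columns.

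In $T$, row 1 minus row 2 has signs $(+,-,+)$, row 2 minus row 3 has signs $(+,+,-)$, and column 3 minus column 2 has signs $(+,-,+)$. Thus $\pi(3)\ne2$, $\pi(1)\ne3$ and $\pi(2)\ne1$, which leaves two cases.

- $\pi$ is the identity. Then $|q_{13}q_{23}|>|q_{11}q_{21}|$ and $|q_{21}q_{23}|>|q_{11}q_{13}|$, so $x_{23}>x_{11}$. Entry 3 of row 1 minus row 2 is then strictly the largest, a contradiction.
- $(\pi(1),\pi(2),\pi(3))=(2,3,1)$. Then $|q_{22}q_{32}|>|q_{21}q_{31}|$ and $|q_{21}q_{22}|>|q_{31}q_{32}|$, so $x_{22}>x_{31}$. Entry 2 of row 2 minus row 3 is then strictly the largest, a contradiction.

*$Q$ has exactly one zero entry $q_{kc}$.* Let $a,b$ be the other columns. Applying (10) to row $k$ and each other row shows that $T_{ia}-T_{ib}$ does not depend on $i$. But for each pair $a,b$, inspection of $T$ shows that this difference takes both signs.

*$Q$ has at least two zero entries.* By orthogonality it then has an entry $\pm1$. So it lies on a circle of $2\times2$ orthogonal blocks, with squared diagonal entries $x=\cos^2\vartheta$ and squared off-diagonal entries $z=1-x$. On these circles $df/dx$ is as follows.

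| | columns 1, 2 | columns 1, 3 | columns 2, 3 |
|---|---|---|---|
| rows 1, 2 | $5x^2+6x+z$ | $5x^2-6x-z$ | $-7$ |
| rows 1, 3 | $5x^2+5z^2-2x+z$ | $5x^2+5z^2+2x-z$ | $1$ |
| rows 2, 3 | $5z^2-6z-2x$ | $5z^2+6z+2x$ | $8$ |

No entry vanishes on $[0,1]$. Hence only the signed permutations are critical, and at each of them the second derivatives along the three circles are nonzero. The mixed second derivatives vanish, because $f$ is invariant under sign changes of rows and columns. This proves the assertion about $f$.

Now let $\chi$ be a smooth, even, compactly supported function equal to 1 on $[-\sup|s|,\sup|s|]$. Put $h_i(y)=-y-\varepsilon(\chi\varphi_i)'(y)$, which is of type (iv) for small $\varepsilon>0$. Then $J=J_0+\varepsilon F$, where

$$J_0(V)=\tfrac12\|V\|^2-\log|\det V|\tag{11}$$

and $F$ is smooth with $F=\delta f$ on $O(3)$.

Since $N=VV^T-I+O(\varepsilon\|V\|)$, all equilibria lie within $O(\varepsilon)$ of $O(3)$. In the polar coordinates $V=BQ$, the function $J_0$ depends only on $B$ and has a nondegenerate minimum at $B=I$. The equilibrium equations are

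$$\partial_B(J_0+\varepsilon F)=0,\qquad\partial_QF=0.$$

At $\varepsilon=0$ they have 48 solutions, each with a block triangular, invertible Jacobian. By compactness and the implicit function theorem, there are exactly 48 equilibria for small $\varepsilon>0$, all nondegenerate. By Lemma 1(a) these are the $2^3\,3!$ separating ones. □

## 4 Implementation with a learned mixture of kernels

The nonlinearity (3) sees only moments up to order four. Following the proposal in [17] to learn the nonlinearity together with $W$, we add to the linear nonlinearity a small mixture of kernels built from the current output. Let $y'$ be an independent copy of $y$, and let now $D=\mathrm{diag}(1,\dots,n)$. For $t\ge3$ put

$$h_t(y)=-y-\varepsilon D\,E_{y'}[w(y,y')(y-y')],\qquad w(y,y')=e^{-\sigma|y-y'|^2-\tau|y+y'|^2},\tag{12}$$

$$\varepsilon=t^{-2/3},\qquad\sigma=1+\frac1{\log\log t},\qquad\tau=1+\frac1{\log t}.$$

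No parameter depends on the sources, and two samples give an unbiased estimate of the update. Separation by two scatter matrices, and symmetrization by pairwise differences, come from [14]. Gaussian weights that preserve independence are used in [3].

To state a converse, call $\dot V=\Phi_t(\text{law of }y)\,V$ a *sign-symmetric equivariant rule* if it is deterministic, has unique solutions, and satisfies

$$\Phi_t(\text{law of }\Sigma y)=\Sigma\,\Phi_t(\text{law of }y)\,\Sigma$$

for every diagonal sign matrix $\Sigma$. Algorithm (1) is such a rule in cases (iii) and (iv), and with (12).

**THEOREM 3** *For independent sources with mean zero and variance one, the following are equivalent.*

*(a) Some sign-symmetric equivariant rule separates from every initial value.*

*(b) For all $a\ne b$, the law of $s_a$ differs from the laws of $s_b$ and $-s_b$.*

*(c) Algorithm (1) with the nonlinearity (12) separates from every initial value.*

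The proof needs a uniqueness property of the functions

$$Z_a(\sigma,\tau)=E\,e^{-\sigma(s_a-s_a')^2-\tau(s_a+s_a')^2},$$

which are positive and analytic for $\sigma,\tau>0$.

**Lemma 2** *If $\partial_\sigma\log Z_a\equiv\partial_\sigma\log Z_b$, then $s_a$ has the law of $s_b$ or of $-s_b$.*

**Proof** With $\alpha=\sigma+\tau$ and $\beta=2(\sigma-\tau)$, the exponent is $-\alpha(s^2+s'^2)+\beta ss'$, and $\partial_\sigma=\partial_\alpha+2\partial_\beta$. Let $\nu(\alpha)$ and $v(\alpha)$ be the mean and variance of a source after its law is reweighted by $e^{-\alpha s^2}$. At $\beta=0$,

$$\partial_\alpha\log Z=-2(v+\nu^2),\qquad\partial_\beta\log Z=\nu^2,\qquad\partial_\beta^2\log Z=v^2+2v\nu^2.$$

The function $\Gamma=\log Z_a-\log Z_b$ satisfies $\Gamma_\alpha+2\Gamma_\beta=0$. At $\beta=0$ this gives $v_a=v_b=:v$. Differentiating it in $\beta$ shows that $\eta=\nu_a^2-\nu_b^2$ satisfies $\eta'=-4v\eta$. As $\alpha\downarrow0$ we have $v\to1$ and $\eta\to0$, so $\eta\equiv0$. Then $\Gamma_\alpha(\alpha,0)=-2\eta=0$, and letting $\alpha\downarrow0$ gives $\Gamma(\alpha,0)\equiv0$.

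Thus the two sources have the same $Ee^{-\alpha s^2}$ and the same $(Ese^{-\alpha s^2})^2$. By analyticity they have the same $Ese^{-\alpha s^2}$, after replacing $s_b$ by $-s_b$ if necessary. By uniqueness of Laplace transforms, these two functions determine the even and the odd part of the law. □

**Proof of Theorem 3** Clearly (c) implies (a).

Suppose that (b) fails. After relabelling and a change of sign, $s_1$ and $s_2$ have the same law. Let $\Pi$ exchange the first two coordinates, and let $\Sigma=\mathrm{diag}(-1,1,\dots,1)$. The map $V\mapsto\Sigma V\Pi$ sends solutions to solutions, and it fixes the initial value

$$\begin{bmatrix}1&-1\\1&1\end{bmatrix}\oplus I_{n-2}.$$

The solution from this point has $|v_{i1}|=|v_{i2}|$ for all $i$ and all times, so it has no separating limit. Hence (a) implies (b).

Now assume (b). By exchangeability of $y$ and $y'$,

$$N=R-I+\varepsilon DC,\qquad R=VV^T,\qquad C=\tfrac12E[w\,(y-y')(y-y')^T].$$

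The Gaussian factor makes $C$ uniformly bounded, and smooth in $(V,\sigma,\tau)$ for nonsingular $V$.

*Eigenvalue gaps.* When $V=Q$ is orthogonal, $w$ is a product over the pairs $(s_a,s_a')$ and is symmetric in each pair. Hence

$$C=Q\Lambda Q^T,\qquad\Lambda=\mathrm{diag}(\lambda_a),\qquad\lambda_a=-\tfrac12\Big(\prod_bZ_b\Big)\partial_\sigma\log Z_a.$$

By Lemma 2, each difference $\lambda_a-\lambda_b$, $a\neq b$, has a nonzero Taylor series at $(1,1)$. Along our schedule, $\tau-1$ tends to zero faster than every power of $\sigma-1$. Selecting first the lowest power of $\tau-1$ and then the lowest power of $\sigma-1$, we get

$$\lambda_a-\lambda_b\sim c\,(\log\log t)^{-i}(\log t)^{-j}$$

for some $c\ne0$ and integers $i,j\ge0$. So we can number the sources so that, for $t$ beyond some $t_0$,

$$\lambda_1<\dots<\lambda_n,\qquad\int_{t_0}^\infty\varepsilon\min_a(\lambda_{a+1}-\lambda_a)\,dt=\infty.\tag{13}$$

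*Approach to the orthogonal group.* For $J_0$ in (11),

$$\dot J_0=-\|R-I\|^2-\varepsilon\langle R-I,DC\rangle\le\tfrac14\varepsilon^2\|DC\|^2.$$

Since $\varepsilon^2$ is integrable, $V$ exists for all time and stays in a compact set of nonsingular matrices.

Write $N=S+\Omega$, with symmetric part $S=R-I+\varepsilon K$, $K=\tfrac12(DC+CD)$, and skew part $\Omega=\tfrac\varepsilon2[D,C]$. Here $[\cdot,\cdot]$ is the commutator. Then

$$\dot R=-(SR+RS)-[\Omega,S-\varepsilon K].$$

We have $\dot\varepsilon=O(\varepsilon^2)$, $\dot\sigma,\dot\tau=O(1/t)$ and $\dot V=O(\|S\|+\varepsilon)$. Therefore

$$\dot S=-(SR+RS)+O(\varepsilon\|S\|+\varepsilon^2).$$

As $R$ is uniformly positive definite, $\frac d{dt}\|S\|^2\le-c\|S\|^2+c'\varepsilon^4$ for large $t$, with $c>0$. Thus $S=O(\varepsilon^2)$ and $R=I+O(\varepsilon)$. With $Q=R^{-1/2}V$, it follows that $V=Q+O(\varepsilon)$ and $C=Q\Lambda Q^T+O(\varepsilon)$.

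*Convergence.* Put $X=V^TDV$. The last estimates give a perturbed, time-varying form of Brockett's equation [5]:

$$\dot X=-V^T[D,\Omega]V+O(\varepsilon^2)=-\tfrac\varepsilon2[X,[X,\Lambda]]+O(\varepsilon^2).$$

In particular,

$$\dot X_{aa}=-\varepsilon\sum_b(\lambda_a-\lambda_b)X_{ab}^2+O(\varepsilon^2),\tag{14}$$

$$\frac d{dt}\sum_aaX_{aa}=-\varepsilon\sum_{a<b}(b-a)(\lambda_b-\lambda_a)X_{ab}^2+O(\varepsilon^2).$$

Since $X$ is bounded, every $\varepsilon|\lambda_a-\lambda_b|X_{ab}^2$ is integrable. By (14), each $X_{aa}$ converges. Also $\|X\|^2=\mathrm{tr}(DRDR)\to\mathrm{tr}D^2$. So $\sum_{a\ne b}X_{ab}^2$ converges, and by (13) its limit is zero.

Every limit point of $V$ is therefore orthogonal and makes $V^TDV$ diagonal. As $D$ has distinct entries, it is a signed permutation. The limit set is connected, so it is a single point. □

## 5 Examples

The experiment in [17] mixes a beta(0.5, 0.5) source, a uniform source and a speech signal. The first two have kurtoses $-3/2$ and $-6/5$, whose ratio is $5/4$. Model the third as any independent source with finite positive kurtosis, and take

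$$h(y)=-\mathrm{diag}(10,9,8)\,y-|y|^2y.$$

Here $\rho=5/4$, so Theorem 1 applies. For every nonsingular mixing matrix, the averaged algorithm separates from every initial value. From almost every initial value, the outputs appear in the order speech, uniform, beta.

Next take a Gaussian source and a source with values $-\sqrt3,0,\sqrt3$ and probabilities $\frac16,\frac23,\frac16$. Both kurtoses vanish. By the proof of Theorem 1(c), every nonlinearity (3), including that of [17], has non-separating equilibria. FOBI fails as well. The two laws are distinct, so (12) separates them from every initial value.

## 6 Conclusion

Under the gap condition (K), the two-channel theorem of [17] extends to $n$ channels, together with its ordering of the outputs. Nondegenerate systems with odd decreasing componentwise nonlinearities can separate from every initial value on three channels, but not on four or more. For sign-symmetric equivariant rules and sources of finite variance, the only obstruction is a pair of sources with the same law up to scale and sign, and one learned nonlinearity succeeds whenever it is absent. We have not obtained a convergence rate for that nonlinearity, nor analysed the stochastic forms of the algorithms.
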